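# A Discrete Kashin Theorem for Worst-Case Quantization with a Linear Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizers built on Kashin's decomposition reconstruct a vector as $As$, where $s$ is a string of signs. We determine how accurate this format can be when one matrix $A$ must serve every vector. In high dimension, with $R$ bits per coordinate, the smallest worst-case error on the unit ball is
$$2^{-R}\exp\Big(\frac{1+o(1)}{2R}\Big),\qquad R\to\infty .$$
Linear decoding therefore approaches the volume bound $2^{-R}$ that limits all codebooks, and its price is $(1+o(1))/(2R)$ nats per coordinate. A random tight frame is optimal. The same law holds for Hessian-weighted error, and the frame need not depend on the Hessian. We also construct a matrix for which a polynomial-time encoder reaches error $(1+O(R^{-1/24}))2^{-R}$ on every input.

## 1 Introduction

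Kashin-type quantization (Merkulov et al., 2024; Cherniuk et al., 2026) writes a weight column as a weighted sum of rotated sign vectors. Two properties make this attractive.

First, the decoder is linear. If the columns of a layer are stored as $W\approx AS$ with a sign matrix $S$, then $XW\approx(XA)S$. The stored bits enter the matrix product directly, with no codebook lookup or entropy decoder.

Second, the guarantee holds for every vector. This matters under OPTQ-style error compensation (Frantar et al., 2023). Each column then depends on earlier quantization errors, and hence on the shared random transform. A guarantee for inputs independent of that transform does not apply.

The known guarantees are far from what an unrestricted vector quantizer offers. After $R$ sign vectors, Cherniuk et al. bound the residual by $(1-\beta(N))^{R/8}$, where $\beta(N)\to0$ as the dimension grows. An unrestricted codebook reaches essentially $2^{-R}$. We ask how much of this gap is forced by the two properties above.

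**Contributions.**

- **The worst-case price of linear decoding (Section 3).** The optimal error is $2^{-R}\exp((1+o(1))/(2R))$. The lower bound applies to every matrix.
- **One frame for many Hessians (Section 3).** A random tight frame attains this value simultaneously for exponentially many prescribed quadratic losses. Adapting the decoder to the loss does not improve the leading term.
- **A polynomial-time encoder for every input (Section 4).** Forwarding quantization errors along diagonals gives error $(1+o(1))2^{-R}$ with a linear decoder.

## 2 Related Work

Kashin (1977) proved that a random projection of the solid cube is comparable to a Euclidean ball. Lyubarskii and Vershynin (2010) turned this into a worst-case quantizer. With a frame of redundancy $\lambda$, their error is of order $K(\lambda)2^{-R/\lambda}$, where $K(\lambda)\to\infty$ as $\lambda\to1$. Chou and Güntürk (2016) obtained nearly optimal exponents with linear reconstruction through noise shaping, with a prefactor that grows with the dimension. Fast sign-randomized transforms were studied by Kashin, Oseledets and Rudikov (2025) and applied by Cherniuk et al. (2026) and Daulbaev and Oseledets (2026). We know of no earlier worst-case bound of the form $(1+o(1))2^{-R}$ for a linear decoder in high dimension, even a nonconstructive one.

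Unstructured codebooks attain the volume bound (Rogers, 1963). Recent analyses of randomized Hadamard quantizers (Ben-Basat et al., 2026; Feng et al., 2026) fix the input before drawing the transform. Harbuzova, Ordentlich and Polyanskiy (2026) give an unstructured codebook that is nearly optimal for all Hessians on random inputs.

Our proofs borrow several ideas. The second moment computation is in the tradition of random subset sums and the binary perceptron (Lueker, 1998; Aubin, Perkins and Zdeborová, 2019). Using many nearly orthogonal solutions to strengthen concentration is due to Subag (2024). The lower bound combines Fourier inversion with the Brascamp–Lieb inequality, in the spirit of Ball (1989). The encoder draws on Rogers' (1959) doubling argument, diagonal layering (Foschini, 1996) and bits-back coding (Frey and Hinton, 1997).

## 3 Problem Setting

Write $|\cdot|$ for the Euclidean norm and $B^N$ for its unit ball. An $N\times M$ *random frame* consists of the first $N$ rows of a Haar matrix in $SO(M)$. Unless stated otherwise, $M=\lfloor RN\rfloor$.

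**Theorem 1 (Kashin, 1977).** *For each $R>1$ there is $c(R)>0$ such that a random frame $F$ satisfies $F[-1,1]^M\supset c(R)\sqrt M\,B^N$ with probability tending to one.*

A quantizer can use only the vertices of the cube. For a positive definite $H$ with $\det H=1$, put $\|y\|_H^2=y^\top Hy$ and
$$\rho_H(A)=\max_{|x|\le1}\ \min_{s\in\{\pm1\}^M}\|x-As\|_H .$$
Comparing volumes gives $\rho_H(A)\ge2^{-R}$.

Let $\mathcal H_R$ be the set of such $H$ with eigenvalues in $[R^64^{-R},\,4^R]$. It contains the identity for large $R$. Up to the factor $R^6$, the lower limit says that every direction has to be quantized.

**Theorem 2.** *There are $R_0$ and a function $\epsilon(R)\to0$ such that the following holds for $R\ge R_0$.*

*(a) Fix any family of at most $2^N$ matrices in $\mathcal H_R$, and let $F$ be a random frame. With probability tending to one as $N\to\infty$, every $H$ in the family satisfies*
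$$\rho_H(F/\sqrt N)\le2^{-R}\exp\Big(\frac1{2R}+\frac3{R^{3/2}}\Big).$$

*(b) For $N\ge N_0(R)$, every $H\in\mathcal H_R$ and every $A\in\mathbb R^{N\times M}$ satisfy*
$$\rho_H(A)\ge2^{-R}\exp\Big(\frac{1-\epsilon(R)}{2R}\Big).$$
*This remains true if $x$ is restricted to the unit sphere.*

The constant has a simple origin. If $x$ is parallel to a column of $F$, a fraction $1/R$ of the energy of $F^\top x$ falls on one coefficient. A single sign cannot supply it, so the other columns must. Part (a) says that nothing worse happens for a random frame. Part (b) says that no design avoids this loss. The proofs are in Appendices B and C.

### 3.1 Notation and standard tools

The rate $R$ is large and fixed while $N\to\infty$. Constants are absolute unless a subscript shows otherwise, and $g$ denotes a standard Gaussian vector.

For a law $\pi$ on $\{\pm1\}^M$, let $D(\pi)$ be its relative entropy with respect to the uniform law. For independent signs with means $m_j$,
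$$D(\pi)=\sum_j\phi(m_j),\qquad \phi(m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}=\frac{m^2}2+\frac{m^4}{12}+\cdots .$$
We use the entropy inequality $D(\nu\|\mu)\ge\mathbb E_\nu f-\ln\mathbb E_\mu e^f$ and the following published facts.

- **(T1)** (Gordon, 1988.) Let $\mathcal B\subset S^{M-1}$ be closed, with $w=\mathbb E\max_{y\in\mathcal B}\langle g,y\rangle<\sqrt{M-N}-1$. The row space of a random frame meets $\mathcal B$ with probability at most $3.5\exp(-(\sqrt{M-N}-1-w)^2/18)$.
- **(T2)** (See Meckes, 2019.) If $f$ is $\Lambda$-Lipschitz in the Frobenius norm, a random frame satisfies $\mathbb P(|f(F)-\mathbb Ef|>t)\le2e^{-cMt^2/\Lambda^2}$.
- **(T3)** (See Borcea, Brändén and Liggett, 2009.) Independent signs with arbitrary means, conditioned on their sum, are negatively associated.
- **(T4)** (Ball, 1989.) If unit vectors $v_j$ and weights $\ell_j>0$ satisfy $\sum\ell_jv_jv_j^\top=I$, then $\mathbb E\prod f_j(\langle v_j,g\rangle)^{\ell_j}\le\prod(\mathbb Ef_j(g_1))^{\ell_j}$ for all $f_j\ge0$.
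- **(T5)** (Hanson–Wright; see Rudelson and Vershynin, 2013.) For an orthogonal projection $\Pi$ of rank $k$ and uniform signs $S$, $\ln\mathbb Ee^{t(|\Pi S|^2-k)}\le Ct^2k$ when $|t|\le c$.

Call $\pi$ *$K$-regular* if it is a product, over groups of at most $K$ coordinates, of single signs and of the conditioned laws in (T3). If its mean is $m$, then
$$\mathbb Ee^{\langle v,S-m\rangle}\le e^{|v|^2}\qquad(v\in\mathbb R^M).\tag{1}$$
To see this, separate the positive and negative parts of $v$ by Cauchy–Schwarz. Then apply (T3) and Hoeffding's lemma to each part.

## 4 The Encoder with Diagonal Error Forwarding

### 4.1 Background

Three propositions, proved in Appendix A, underlie both upper bounds. The first gives fractional coefficients for every input.

**Proposition 1.** *Fix $\epsilon>0$. Let $\mathcal M\subset\mathbb R^M$ be compact and convex, with $\mathbb E\operatorname{dist}(g,\mathcal M)\le\epsilon\sqrt M$. Suppose $\varrho=\sqrt{M-N}-2\epsilon\sqrt M$ is positive. Then a random frame satisfies $F\mathcal M\supset\varrho B^N$ with probability tending to one.*

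The second rounds fractional coefficients to signs. Its failure probability is small enough for a union bound over any exponential family.

**Proposition 2.** *Fix $R\ge R_0$ and $K,\epsilon,\Lambda>0$. Let $\pi$ be $K$-regular with mean $m$, where $|m|^2\le M/2$. Let $T$ be positive definite with $\|T\|\le R^{-2}$, and put $r=(\det T)^{1/N}$. Suppose*
$$\ln(2^Rr)\ge\frac{D(\pi)}N-\frac12-\frac{|m|^2}{2M}+\frac1{4R}+\frac1{R^{3/2}}.\tag{2}$$
*For $N\ge N_0(R,K,\epsilon,\Lambda)$, with probability at least $1-e^{-\Lambda N}$, some $s\in\operatorname{supp}\pi$ satisfies*
$$\operatorname{dist}\big(F(s-m),\sqrt N\,TB^N\big)\le\epsilon\sqrt N.$$

The third shows that one fixed rotation acts like a fresh one on randomized errors.

**Proposition 3.** *Fix $p$. Consider $e^{O(M)}$ pairs $(\xi,\mathcal C)$, chosen independently of a random frame $F$. In each pair, $\mathcal C\subset\mathbb R^M$ is closed and nonempty, and $\xi$ is a random vector with $\mathbb E\xi\xi^\top\preceq pI$. With probability tending to one, all pairs satisfy*
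$$\mathbb E_\xi\operatorname{dist}(F^\top\xi,\mathcal C)\le\mathbb E_{F,\xi}\operatorname{dist}(F^\top\xi,\mathcal C)+o(\sqrt M).$$

### 4.2 Proposed Algorithm

Proposition 2 is not constructive. Exhaustive search on separate small blocks does not solve the worst-case problem either, since one block may hold all of the energy.

We instead cut $x$ into $L$ long pieces. Each stage mixes one new piece with the rescaled errors of $\lambda-1$ earlier pieces. Each resulting coefficient is stored as a sum of $K$ signs. The arrangement of the signs within that sum is still free, and a final pass uses this freedom to refine the result.

**Parameters.** Set
$$\lambda=\lfloor R^{1/12}\rfloor,\quad L=p=\lambda^3,\quad L'=L+\lambda-1,\quad\kappa=\lceil\log_2p\rceil,\quad\lambda'=(\lambda+\lambda^{-1})L'/L .$$
Thus $\lambda'=\lambda+O(1/\lambda)$. Let $K\sim\lambda^{11}$ be the largest even integer with $\lambda'(K+\kappa)\le R-1$, and let $\tau=2/\sqrt K$.

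Choose a large multiple $n_0$ of $\lambda p$, depending only on $R$, and put $n=Ln_0$. For now assume $N=Jn$, and set $d=N/L$ and $M_1=(\lambda+\lambda^{-1})d$. Partition the coordinates of $\mathbb R^{M_1}$ into *cells* of length $p$, and also into $J$ equal *segments* $z^{(1)},\dots,z^{(J)}$.

We use two codes whose size depends only on $R$. Both are constructed in Appendix D.

**Lemma 1 (cell code).** *There are $V\in\mathbb R^{p\times p\kappa}$ and $\delta=\tau2^{-\kappa}(2\pi e)^{-1/2}e^{O(\lambda^{-2})}$ with the following property. Every $z\in\mathbb R^p$ has a random rounding $\hat z=u+V\sigma$, with $u\in\tau\mathbb Z^p$ and $\sigma\in\{\pm1\}^{p\kappa}$, such that*
$$\mathbb E\hat z=z,\quad\mathbb E|\hat z-z|^2\le\delta^2p,\quad|\hat z-z|\le2\delta\sqrt p,\quad\|u-z\|_\infty\le\lambda^{-2}.$$

A *block* consists of $M_2=\lfloor(R-\lambda'\kappa-\lambda^{-1})n\rfloor$ signs. It contains $\lambda'n$ groups of $K$ signs, and its remaining signs are ungrouped. For such a string $s$, let $u(s)$ list the group sums divided by $\sqrt K$. Let $\bar s$ equal the group average on each group and zero elsewhere. Both are linear in $s$.

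**Lemma 2 (block code).** *There is $G\in\mathbb R^{n\times M_2}$ with the following property. Suppose $u\in\tau\mathbb Z^{\lambda'n}$ satisfies $\|u\|_\infty\le\lambda^2$ and $|u|^2\le(\lambda+\lambda^{-1/2})n$. Then for every $y\in\sqrt nB^n$ there is a sign string $s$ with $u(s)=u$ and*
$$|G(s-\bar s)-y|\le2^{-R}\delta^{-\lambda}e^{O(\lambda^{-1/2})}\sqrt n .$$

**Decoder.** Draw independent $\lambda d\times M_1$ random frames $F_1,\dots,F_{L'}$ and an independent Haar matrix $O\in SO(N)$. Split $F_a$ into row blocks $F_{a,0},\dots,F_{a,\lambda-1}$ of height $d$. Define $\mathcal L:(\mathbb R^{M_1})^{L'}\to(\mathbb R^d)^L$ by
$$\mathcal L(z)_b=\sum_{i=0}^{\lambda-1}\delta^iF_{b+i,i}\,z_{b+i}.$$

The stored string consists of $J$ blocks $s_1,\dots,s_J$ and one string $\sigma$ for each cell of each stage. Block $k$ supplies the $k$-th segments of all stages, through
$$u(s_k)=(u_1^{(k)},\dots,u_{L'}^{(k)}).$$
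Form $\hat z_a=u_a+V\sigma$ cell by cell, and output
$$\hat x=\mathcal L(\hat z)+\delta^\lambda O^\top\big(G(s_k-\bar s_k)\big)_{k\le J}.\tag{3}$$
This is a linear function of at most $(R-\lambda^{-1})N$ signs.

**Encoder.** Define the convex sets
$$\mathcal M=\{z:\|z\|_\infty\le\ln\lambda,\ |z^{(k)}|^2\le M_1/J\text{ for all }k\},$$
$$\mathcal C(z)=\{w:\|w\|_\infty\le\lambda,\ |z^{(k)}+w^{(k)}|^2\le|z^{(k)}|^2+(\lambda-1+\lambda^{-1})n_0\text{ for all }k\}.$$

> **Algorithm 1.** Input: $x=(x_1,\dots,x_L)$ with $|x|\le\sqrt N$.
>
> 1. Set $z_a^0=0$ for $a>L$. For $b=L,\dots,1$, put $x_b'=x_b-\sum_{i\ge1}\delta^iF_{b+i,i}z^0_{b+i}$ and find $z_b^0\in(1+\lambda^{-1})|x_b'|M_1^{-1/2}\mathcal M$ with $F_{b,0}z_b^0=x_b'$. Afterwards round all entries of $z^0$ toward zero on the grid $4^{-R}\mathbb Z$.
> 2. For $a=1,\dots,L'$:
>    - Put $\xi_a=(0,F_{a-1,0}e_{a-1},\dots,F_{a-1,\lambda-2}e_{a-1})$, with $\xi_1=0$.
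>    - Let $w_a$ be the projection of $F_a^\top\xi_a$ onto $\mathcal C(z_a^0)$.
>    - Find $w_a'$ with $F_a(w_a+w_a')=\xi_a$ and $\|w_a'\|_\infty\le\lambda^{-2}$. If none exists, record a failure and take $w_a'=0$.
>    - Round $z_a=z_a^0+w_a+w_a'$ by Lemma 1, independently in each cell. This gives $\hat z_a$, $u_a$ and the strings $\sigma$. Put $e_a=(z_a-\hat z_a)/\delta$.
> 3. Put $\zeta=(F_{b+\lambda-1,\lambda-1}e_{b+\lambda-1})_{b\le L}$. Let $(y_1,\dots,y_J)$ be the projection of $O\zeta$ onto $(\sqrt nB^n)^J$.
> 4. For each $k$, find $s_k$ by exhaustive search in Lemma 2, with target $y_k$ and the prescribed group sums.
> 5. Return the signs if (3) meets the error bound of Theorem 3. Otherwise repeat from step 2.

### 4.3 Error Analysis

**Theorem 3.** *For $R\ge R_0$ and $N\ge N_0(R)$, there is a matrix $A$ with $N$ rows and at most $RN$ columns, together with a randomized encoder, with the following property. For every $x\in B^N$, the encoder returns signs $s$ with*
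$$|x-As|\le\big(1+CR^{-1/24}\big)2^{-R}$$
*in expected time $C_RN^{O(1)}$. The matrix in (3), divided by $\sqrt N$, has this property with probability tending to one.*

Time is counted in arithmetic operations on real numbers.

**Proof sketch.** The forwarded errors telescope, so the first term of (3) misses $x$ by about $\delta^\lambda\zeta$. The input may concentrate its energy in a single stage. However, every block draws equally from all stages, so all blocks receive the same energy bound. Lemma 2 then reduces the error by about $2^{-R}\delta^{-\lambda}$. The cell errors are centered and have bounded covariance for every input, so Proposition 3 controls all inputs at once. The full proof is in Appendix E.

## 5 Conclusion

The vertices of a randomly projected cube form an almost optimal net of the Euclidean ball. Requiring both a linear decoder and a guarantee for every vector costs $(1+o(1))/(2R)$ nats per coordinate. A vanishing cost is also compatible with polynomial-time encoding.

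**Limitations.** The results are asymptotic in dimension and then in rate. They give no numerical guarantee at four bits, and we report no experiments. The matrices are dense, and $C_R$ is very large. Theorem 3 treats Euclidean error only and does not reach the sharp term of Theorem 2. The lower bound concerns a fixed matrix, so it does not cover gains that are refitted for each vector.

**Future work.** It remains open whether an efficient encoder can attain the term $1/(2R)$, and whether the dense frames can be replaced by fast transforms.

## Appendix A. Proofs of Propositions 1–3

### Proposition 1

Let $h$ be the support function of $\mathcal M$, and let $\mathcal B=\{y\in S^{M-1}:h(y)\le\varrho\}$. For $y\in\mathcal B$,
$$\langle g,y\rangle\le\varrho+\operatorname{dist}(g,\mathcal M).$$
So the Gaussian width of $\mathcal B$ is at most $\sqrt{M-N}-\epsilon\sqrt M$. By (T1), with probability tending to one, $h(F^\top\theta)>\varrho$ for every unit $\theta$. The function $\theta\mapsto h(F^\top\theta)$ is the support function of $F\mathcal M$. ∎

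### Proposition 2

Put $v=M-|m|^2$ and $D=D(\pi)$. Let $\mathcal T$ consist of those $s\in\operatorname{supp}\pi$ with
$$\big||s-m|^2-v\big|\le N^{2/3},\qquad\pi(s)\le2^{-M}e^{D+N^{2/3}}.$$
Both $|S-m|^2=v-2\langle m,S-m\rangle$ and $\ln\pi(S)$ have variance $O_{R,K}(N)$, by independence of the groups. Hence $\pi(\mathcal T)\ge1/2$. Write
$$u_s=\frac{s-m}{|s-m|},\qquad\mathcal E=\sqrt{N/v}\;TB^N.$$

**First moment.** The density of $Fu_s$ is
$$f(y)=c_{M,N}(1-|y|^2)^{(M-N-2)/2},\qquad c_{M,N}=\frac{\Gamma(M/2)}{\pi^{N/2}\,\Gamma((M-N)/2)}.$$
On $\mathcal E$ we have $|y|^2=O(R^{-5})$. Stirling's formula therefore gives
$$\frac1N\ln\Big(\operatorname{vol}\mathcal E\cdot\inf_{\mathcal E}f\Big)\ge\ln r-\frac12\ln\frac vM+\frac{R-1}2\ln\frac R{R-1}-O(R^{-2}).$$
The right side is at least $\ln r+\frac{|m|^2}{2M}+\frac12-\frac1{4R}-O(R^{-2})$. Define
$$W_s=\frac{\mathbf 1\{Fu_s\in\mathcal E\}}{f(Fu_s)\operatorname{vol}\mathcal E},\qquad Z=\sum_{s\in\mathcal T}\pi(s)W_s .$$
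Then $\mathbb EW_s=1$ and $\mathbb EZ\ge1/2$. By (2),
$$W_s\le2^Me^{-D-NR^{-3/2}/2}.\tag{4}$$

**Pairs with $1-\omega^2\ge R^{-4}$.** Here $\omega=\langle u_s,u_{s'}\rangle$. Put $a=(1-|y|^2)(1-|y'|^2)$ and $b=\langle y,y'\rangle$. The joint density of $(Fu_s,Fu_{s'})$ is
$$c_{M,N}\,c_{M-1,N}\,(1-\omega^2)^{-(M-3)/2}\big[a-(\omega-b)^2\big]_+^{(M-N-3)/2}.$$
Since $a\le1$,
$$a-(\omega-b)^2\le a(1-\omega^2+2\omega b)\le a(1-\omega^2)e^{2\omega b/(1-\omega^2)}.$$
On $\mathcal E\times\mathcal E$, the joint density is thus at most
$$2f(y)f(y')(1-\omega^2)^{-N/2}e^{tb},\qquad t=\frac{(M-N-3)\omega}{1-\omega^2}.$$

A uniform point $Y$ of $\sqrt NB^N$ satisfies $\mathbb Ee^{\langle w,Y\rangle}\le e^{|w|^2/2}$. So, for independent uniform $y,y'\in\mathcal E$,
$$\mathbb Ee^{tb}\le\exp\big(t^2\|T\|^4N/(2v^2)\big)\le e^{2N\omega^2}.$$
It follows that $\mathbb EW_sW_{s'}\le2e^{CN\omega^2\ln R}\le2e^{M\omega^2/40}$ for large $R$.

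By (1), for fixed $s$ and $\eta\ge0$, the $\pi$-measure of $\{s'\in\mathcal T:|\omega|\ge\eta\}$ is at most $2e^{-M\eta^2/10}$. The pairs of this case with $|\omega|\ge\eta$ therefore contribute at most $Ce^{-M\eta^2/40}$ to $\mathbb EZ^2$.

**Pairs with $1-\omega^2<R^{-4}$.** Now $s'$ lies within $2R^{-2}\sqrt M$ of $s$ or of $2m-s$. Two vertices in one such ball differ in at most $4R^{-4}M$ coordinates. So there are at most $e^{NR^{-2}}$ choices of $s'$. By (4) and the definition of $\mathcal T$, these pairs contribute at most $e^{-NR^{-3/2}/4}$.

**Many nearly orthogonal solutions.** We have shown $\mathbb EZ^2\le C$. By Paley–Zygmund, $Z\ge1/4$ with probability at least $c$.

Fix an integer $k$. By Markov's inequality, with probability tending to one, the pairs with $|\omega|>1/k$ contribute an exponentially small amount to $Z^2$. When both events hold, draw $k$ independent points with probabilities $\pi(s)W_s/Z$. With positive probability, all their overlaps are at most $1/k$ in absolute value. Each point drawn satisfies $Fu_s\in\mathcal E$.

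**Amplification.** Define
$$\Phi(F)=\min\frac1k\sum_{i=1}^k\sqrt v\,\operatorname{dist}(Fu_{s_i},\mathcal E),$$
where the minimum runs over all $k$-tuples in $\mathcal T$ with overlaps at most $1/k$ in absolute value. Their Gram matrices have norm at most 2, so $\Phi$ is $\sqrt{2M/k}$-Lipschitz.

We have just shown that $\Phi=0$ with probability at least $c/2$. By (T2), $\mathbb E\Phi=O(1)$ and
$$\mathbb P(\Phi>\epsilon\sqrt N/2)\le2e^{-c'k\epsilon^2N}.$$
Choose $k$ large in terms of $\epsilon$ and $\Lambda$. Finally, $|\sqrt v\,u_s-(s-m)|=o(\sqrt N)$ on $\mathcal T$. ∎

### Proposition 3

Since $\mathbb E|(F-F')^\top\xi|^2\le p\|F-F'\|_{\mathrm F}^2$, the left side is a $\sqrt p$-Lipschitz function of $F$. Apply (T2) with $t=M^{1/4}$ and take a union bound. ∎

## Appendix B. Proof of Theorem 2(a)

Let
$$\mathcal M_0=\{z:\|z\|_\infty\le\ln R,\ |z|^2\le M,\ \|z\|_4^4\le3M\}.$$
Clipping $g$ at $\pm\ln R$ gives a point of $\mathcal M_0$ with probability tending to one. Hence $\mathbb E\operatorname{dist}(g,\mathcal M_0)\le R^{-2}\sqrt M$.

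By Proposition 1, with probability tending to one, every $x$ with $|x|=\sqrt N$ equals $Fm$ for some $m\in\sqrt q\,\mathcal M_0$, where
$$q=R^{-1}\big(1+R^{-1}+O(R^{-2})\big).$$
For this $m$,
$$\frac1N\sum_j\phi(m_j)\le R\Big(\frac q2+\frac{q^2}4+O(q^3\ln^2R)\Big)=\frac12+\frac3{4R}+O(R^{-2}\ln^2R).$$
Also $|m|^2\ge|x|^2=N$.

For the input $\alpha x$ with $0\le\alpha\le1$, use $\alpha m$ and the bound $\phi(\alpha m_j)\le\alpha^2\phi(m_j)$. Thus every point of $\sqrt NB^N$ equals $Fm$ for some $m$ in the deterministic set
$$\mathcal A=\Big\{m\in[-1,1]^M:\ |m|^2\le\frac M2,\ \ \frac1N\sum_j\phi(m_j)-\frac{|m|^2}{2M}\le\frac12+\frac1{4R}+\frac1{R^{3/2}}\Big\}.$$

Put $r=2^{-R}\exp(1/(2R)+2R^{-3/2})$ and $T=rH^{-1/2}$. Then $\|T\|\le2R^{-3}$. For every $m\in\mathcal A$, independent signs with mean $m$ satisfy (2).

Take $\epsilon=8^{-R}$ and an $\epsilon\sqrt N$-net of $\mathcal A$ of size $e^{O_R(N)}$. Apply Proposition 2 to every net point and every prescribed $H$, with $\Lambda$ large enough for the union bound. Since $\|F\|=1$ and $\|H^{1/2}\|\le2^R$, we obtain
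$$\rho_H(F/\sqrt N)\le r+2\cdot4^{-R}.$$
This implies the claim. ∎

## Appendix C. Proof of Theorem 2(b)

Rescale by $\sqrt N$. Suppose every point of the sphere of radius $\sqrt N$ is within $H$-distance $2^{-R}e^\Delta\sqrt N$ of a codeword $As$. We may assume $0\le\Delta\le1/R$.

In this appendix, $o(1)$ tends to zero, uniformly in $A$ and $H$, when $N\to\infty$ and then $R\to\infty$. Constants may depend on a fixed parameter $\beta\in(0,1)$.

**Step 1: an entropy bound.** Let $X$ satisfy $\mathbb E|X|^2=N$ and $\operatorname{Var}|X|^2=O_R(N)$. Its mean squared distance from the sphere is $O_R(1)$. Let $AS$ be a codeword nearest to $X$ in the $H$-norm. The lower bound on the eigenvalues of $H$ gives
$$\mathbb E|X-AS|^2=O(NR^{-6}).\tag{5}$$

Let $\xi$ be an auxiliary random variable, and let $\nu_\xi$ be the law of $S$ given $\xi$. Write $\mathsf h$ for differential entropy. The conditional entropy of $S$ given $\xi$ is at least $\mathsf h(X|\xi)-\mathsf h(X-AS)$. Bound the last term by the Gaussian maximum, using $\det H=1$. For large $N$ this yields
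$$\mathbb ED(\nu_\xi)\le N\Delta+\frac N2\ln(2\pi e)-\mathsf h(X|\xi)+NR^{-2}.\tag{6}$$

**Step 2: most singular values are close to one.** Take $X=g$ and $\xi$ constant. Then the law of $S$ has relative entropy at most $2N/R$.

Let $\sigma_i$ be the singular values of $A$ and $v_i$ its right singular vectors. For any set $I$ of $k\le N$ indices, (T5) with $t=\pm R^{-1/2}$ and the entropy inequality give
$$\sum_{i\in I}\mathbb E\langle v_i,S\rangle^2=k+O(N/\sqrt R).$$
On the other hand, (5) gives
$$\sum_{i\in I}\sigma_i^2\,\mathbb E\langle v_i,S\rangle^2=k+O(NR^{-3}).$$
Apply these to $I=\{i:\sigma_i^2>1+R^{-1/4}\}$ and to $I=\{i:\sigma_i^2<1-R^{-1/4}\}$. Both sets have size $O(NR^{-1/4})$. Let $W_0$ be the span of the remaining left singular vectors.

**Step 3: test inputs.** Let $W\subset W_0$ have dimension $N'=(1-o(1))N$, and let $P$ be the projection onto $W$. As operators on or into $W$, define
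$$\Sigma=PAA^\top P,\qquad U=\Sigma^{-1/2}PA,\qquad\Gamma=\big(\Sigma^{-1}-(1-\beta)I\big)^{1/2}.$$
Then $UU^\top=I$ and $\Gamma=\sqrt\beta\,I+o(1)$ in operator norm. Let $u_j$ be the columns of $U$ and $\ell_j=|u_j|^2$, so that $\sum\ell_j=N'$.

Let $\xi_j=R^2b_jg_j'$, where the $b_j$ are Bernoulli with mean $R^{-4}$, the $g_j'$ are standard Gaussian, and all are independent. Put $\theta=\Gamma U\xi$ and
$$PX=\Sigma^{1/2}\big(\theta+\sqrt{1-\beta}\,g\big).$$
On $W^\perp$, let $X$ be an independent standard Gaussian.

The vector $X$ has identity covariance. It is a linear image of independent centered variables with fourth moments $O_R(1)$, so Step 1 applies. Put $c_\beta=-\frac12(\beta+\ln(1-\beta))$. Since
$$\ln\det\Sigma\ge N'-\operatorname{tr}\Sigma^{-1}=\beta N'-\operatorname{tr}\Gamma^2,$$
inequality (6) becomes
$$\mathbb ED(\nu_\xi)\le N\Delta+N'c_\beta+\tfrac12\operatorname{tr}\Gamma^2+NR^{-2}.\tag{7}$$

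Write $m=\mathbb E[S|\xi]$ and $\theta_j=\langle u_j,\theta\rangle$. By (5),
$$\sum_j\mathbb Em_j\theta_j=\operatorname{tr}\Gamma^2+O(NR^{-3}),\qquad\mathbb E|U(S-m)|^2\le(1-\beta)N'+O(NR^{-3}).\tag{8}$$

**Step 4: the cost of the means.** For $1/2\le a\le1$ and $0\le b\le1$, let
$$\psi(y)=\max_{|z|\le1}\big(zy-az^2/2-bz^4\big).$$
This function is even and 1-Lipschitz. It is a concave function of $y^2$, because $\sqrt{vw}-av/2-bv^2$ is jointly concave in $v,w\ge0$. Bounding $z^4$ below by its tangent at $y/a$ gives
$$\psi(y)\le\frac{y^2}{2a}-\frac{by^4}{a^4}+Cb^2y^6 .$$

Now $\theta_j=\sum_k\langle u_j,\Gamma u_k\rangle\xi_k$. The term $k=j$ has mean absolute value $O(\ell_jR^{-2})$. Given the Bernoulli variables, the remaining sum is a centered Gaussian. Its expected variance is
$$q_j=|\Gamma u_j|^2-\langle u_j,\Gamma u_j\rangle^2 .$$
By concavity, replacing this variance by $q_j$ can only increase $\mathbb E\psi$. Therefore
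$$\mathbb E\Big[\frac a2m_j^2+bm_j^4\Big]\ge\mathbb Em_j\theta_j-\frac{q_j}{2a}+\frac{3bq_j^2}{a^4}-Cb^2q_j^3-C\ell_jR^{-2}.\tag{9}$$
We also have
$$\sum_jq_j=\operatorname{tr}\Gamma^2-(\beta+o(1))\sum_j\ell_j^2.\tag{10}$$

**Step 5: removing heavy columns.** First take $W=W_0$. Use $D(\nu_\xi)\ge\sum m_j^2/2$, and apply (9) with $a=1$ and $b=0$. Together with (7), (8) and (10), this gives
$$\frac\beta2\cdot\frac1N\sum_j\ell_j^2\le c_\beta+o(1).$$
The ratio $c_\beta/\beta$ tends to zero with $\beta$. Hence $\sum\ell_j^2=o(N)$. So there is $\ell_*=o(1)$ such that only $o(N)$ indices have $\ell_j>\ell_*$.

From now on, let $W$ be the part of $W_0$ orthogonal to those columns of $A$. The numbers $\ell_j$ are the diagonal entries of the projection onto $A^\top W$. They can only decrease when $W$ shrinks, and they vanish for the removed columns. Thus $\max_j\ell_j=o(1)$, and $q_j=(\beta+o(1))\ell_j$ uniformly in $j$.

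**Step 6: the cost of the small covariance.** Let $\mu_m$ be the product law with mean $m$, and put $t=\beta/(1-\beta)$. Then
$$D(\nu_\xi)=\sum_j\phi(m_j)+D(\nu_\xi\|\mu_m).$$
Use $e^{-t|y|^2/2}=\mathbb Ee^{i\sqrt t\langle g,y\rangle}$, take absolute values of the characteristic functions, and apply (T4). This gives
$$\mathbb E_{\mu_m}e^{-t|U(S-m)|^2/2}\le\prod_{j:\,\ell_j>0}\Psi(\ell_j,1-m_j^2)^{\ell_j},$$
where
$$\Psi(\ell,v)=\mathbb E\big(1-v\sin^2(\sqrt{t\ell}\,g_1)\big)^{1/(2\ell)}.$$

By $\ln(1-y)\le-y-y^2/2$, the logarithm of the integrand is at most
$$-\frac{vtg_1^2}2+\frac{t^2\ell g_1^4}2\Big(\frac v3-\frac{v^2}2\Big)+O(\ell^2g_1^6).$$
Expand the exponential on $|g_1|\le\ell^{-1/8}$. The complementary event has probability $O(\ell^2)$, and the integrand is at most one. Uniformly in $v\in[0,1]$, we get
$$\Psi(\ell,v)\le(1+vt)^{-1/2}\Big[1+\frac{3t^2\ell}{2(1+vt)^2}\Big(\frac v3-\frac{v^2}2\Big)+O(\ell^2)\Big].$$
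Consequently
$$-\ln\Psi(\ell,1-z^2)\ge\frac12\ln(1+t)-\frac\beta2z^2+\frac{\beta^2\ell}4-C(\ell^2+z^4).$$
The entropy inequality and (8) now give
$$\mathbb ED(\nu_\xi)\ge N'c_\beta+\sum_j\mathbb E\Big[\frac{1-\beta\ell_j}2m_j^2+\Big(\frac1{12}-C\ell_j\Big)m_j^4\Big]+\Big(\frac{\beta^2}4-o(1)\Big)\sum_j\ell_j^2-O(NR^{-3}).$$

**Step 7: conclusion.** Apply (9) with $a=1-\beta\ell_j$ and $b=1/12-C\ell_j$. Here
$$\frac{q_j}{2a}=\frac{q_j}2+\Big(\frac{\beta^2}2+o(1)\Big)\ell_j^2,\qquad\frac{3bq_j^2}{a^4}=\Big(\frac{\beta^2}4+o(1)\Big)\ell_j^2 .$$
The three terms containing $\beta^2\ell_j^2$ cancel. By (8) and (10),
$$\mathbb ED(\nu_\xi)\ge N'c_\beta+\frac12\operatorname{tr}\Gamma^2+\Big(\frac\beta2-o(1)\Big)\sum_j\ell_j^2-O(NR^{-2}).$$
Compare this with (7), and use $\sum\ell_j^2\ge N'^2/M$. We obtain $\Delta\ge(\beta-o(1))/(2R)$. Since $\beta<1$ was arbitrary, the theorem follows. ∎

## Appendix D. Proofs of Lemmas 1 and 2

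### Lemma 1

Put $\delta_0=e^{\lambda^{-2}}\tau2^{-\kappa}/\sqrt{2\pi e}$. The ball of radius $\delta_0\sqrt p$ embeds in the torus $\mathbb R^p/\tau\mathbb Z^p$. By Stirling's formula, its normalized measure is at least $2^{-p\kappa}e^\lambda/(3\sqrt p)$.

If a set misses a fraction $\alpha$ of the torus, its union with a uniformly random translate misses $\alpha^2$ on average. After $p\kappa$ suitable translations, the uncovered fraction is therefore at most $\exp(-e^\lambda/(3\sqrt p))$. This is less than the measure $e^{-O(p\ln\lambda)}$ of a ball of radius $\lambda^{-2}\delta_0\sqrt p$.

Take the translations in $[0,\tau)^p$, and let their halves be the columns of $V$. Then the set $\tau\mathbb Z^p+V\{\pm1\}^{p\kappa}$ has covering radius at most $\delta\sqrt p$, where $\delta=(1+\lambda^{-2})\delta_0$.

Any $z$ lies in a Delaunay polytope of this set. The vertices of that polytope lie on a sphere with some center $c$ and radius at most $\delta\sqrt p$. Sample a vertex $\hat z$ with mean $z$. Then
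$$\mathbb E|\hat z-z|^2=\mathbb E|\hat z-c|^2-|z-c|^2\le\delta^2p,\qquad|\hat z-z|\le2\delta\sqrt p.$$
Finally, $\|u-z\|_\infty\le\tau p\kappa+2\delta\sqrt p\le\lambda^{-2}$, since $\tau=O(\lambda^{-11/2})$. ∎

### Lemma 2

Let $G$ be an $n\times M_2$ random frame. Let $\mathcal M_2$ consist of the vectors that vanish on the ungrouped coordinates and have sum zero and norm at most $\sqrt K$ on each group. Then $\mathbb E\operatorname{dist}(g,\mathcal M_2)^2=O(M_2/K)$.

By Proposition 1, with high probability every $y\in\sqrt nB^n$ equals $Gw$ for some
$$w\in(1+O(1/\lambda))\sqrt{n/M_2}\,\mathcal M_2.$$
In particular $|w|^2\le(1+O(1/\lambda))n$, and the part $w_j$ of $w$ in group $j$ has norm at most $1.1\lambda^{-1/2}$.

Fix $u$ and $w$. Let $\mu_j$ be the uniform law on the strings in group $j$ with sum $\sqrt Ku_j$. Stirling's formula and $|u_j|\le\lambda^2$ give
$$D(\mu_j)\le\ln\frac{\sqrt{2\pi}}\tau+\frac{u_j^2}2+O(\lambda^{-3}).$$

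For $v$ with sum zero, $\langle v,S\rangle$ is centered under $\mu_j$. Its variance is $\frac K{K-1}(1-u_j^2/K)|v|^2$, and by (1) its third absolute moment is $O(|v|^3)$. Hence
$$\Lambda_j(v):=\ln\mathbb E_{\mu_j}e^{\langle v,S\rangle}\ge\tfrac12(1-C\lambda^{-1/2})|v|^2\qquad(|v|\le4\lambda^{-1/2}).$$

The concave function $\langle v,w_j\rangle-\Lambda_j(v)$ vanishes at zero and is negative on $|v|=4\lambda^{-1/2}$. So it has an interior maximum, whose value is at most $\frac12(1+O(\lambda^{-1/2}))|w_j|^2$. Tilting $\mu_j$ by the maximizer shifts its mean by $w_j$ and increases $D$ by this value.

Let $\pi$ be the product of these tilted laws and of uniform ungrouped signs. It is $K$-regular, and every $s$ in its support has $u(s)=u$. Its mean is $\bar s+w$, whose squared norm is at most $M_2/2$. Moreover,
$$\frac{D(\pi)}n\le\lambda'\ln\frac{\sqrt{2\pi}}\tau+\frac\lambda2+\frac12+O(\lambda^{-1/2}).$$

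Apply Proposition 2 in dimension $n$, at rate $R-\lambda'\kappa-\lambda^{-1}$, with $T=rI$. Condition (2) holds with
$$\ln r=-R\ln2+\lambda\ln\frac{2^\kappa\sqrt{2\pi e}}\tau+O(\lambda^{-1/2})=\ln(2^{-R}\delta^{-\lambda})+O(\lambda^{-1/2}).$$
This $r$ is exponentially small in $R$, so the norm condition on $T$ also holds.

Take $\epsilon=r/\lambda$. There are $e^{O_R(n)}$ choices of $u$ and of $w$ in an $\epsilon\sqrt n$-net. For $n$ large in terms of $R$, a union bound gives one $G$ that works for all of them. The resulting error is at most $(r+2\epsilon)\sqrt n$. ∎

## Appendix E. Proof of Theorem 3

**Properties of the frames.** With probability tending to one, the following hold for all $a$ and $i$.

1. $F_{a,0}\mathcal M\supset(1+\lambda^{-1})^{-1}\sqrt{M_1}\,B^d$.
2. $F_a[-\ln\lambda,\ln\lambda]^{M_1}\supset(2\lambda)^{-1}\sqrt{M_1}\,B^{\lambda d}$.
3. Each $p\times p$ diagonal block of $F_{a,i}^\top F_{a,i}$ has norm at most $d/M_1+o(1)$.

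The first two follow from Proposition 1 with $\epsilon=\lambda^{-2}$. To check its hypothesis, clip $g$ at $\pm\ln\lambda$. For $\mathcal M$, also set to zero any segment that violates its norm bound; this has arbitrarily small probability when $n_0$ is large. The third property follows from (T2) applied to each entry.

**Step 1 of the algorithm.** This step is feasible by property 1, and before rounding it gives $\mathcal L(z^0)=x$. Since $|z_b^0|\le2|x_b'|$, we have $|x'|\le|x|+4\delta|x'|$. After rounding, for every segment index $k$,
$$|\mathcal L(z^0)-x|\le C4^{-R}\sqrt{\lambda N},\qquad\|z^0\|_\infty\le2\lambda\ln\lambda,\qquad\sum_a|(z_a^0)^{(k)}|^2\le(1+O(1/\lambda))n.\tag{11}$$

Thus $z^0$ belongs to a deterministic set of $e^{O_R(N)}$ grid vectors. We analyze steps 2 and 3 for each member of this set. For a fixed member, the law of $\xi_a$ depends only on $F_1,\dots,F_{a-1}$, and the law of $\zeta$ does not depend on $O$.

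**Moments of the errors.** Given the past, the cells of $e_a$ are independent, centered and bounded. Each has expected squared norm at most $p$. In particular, the $e_a$ are martingale differences, and
$$\mathbb E\xi_a\xi_a^\top\preceq pI,\qquad\mathbb E\zeta\zeta^\top\preceq pI.$$
By property 3, the conditional mean of $|F_{a,i}e_a|^2$ is at most $d+o(N)$. Its conditional variance is $O_R(N)$, because it is a quadratic form in independent bounded centered cells whose matrix is a projection. Therefore
$$\mathbb E\big(|\xi_a|-\sqrt{(\lambda-1)d}\,\big)_+=o(\sqrt N),\qquad\mathbb E\big(|\zeta|-\sqrt N\big)_+=o(\sqrt N).\tag{12}$$

**Failures are rare.** Take a Gaussian vector with coordinate variance $(\lambda-1)d/M_1<1$, and clip it at $\pm\lambda$. Call the result $w$. For each segment,
$$\mathbb E|(z_a^0)^{(k)}+w^{(k)}|^2\le|(z_a^0)^{(k)}|^2+(\lambda-1)n_0,$$
and the variance is $O_R(n_0)$. By Chebyshev's inequality, the segment violates the constraint in $\mathcal C(z_a^0)$ with probability $O_R(1/n_0)$. Set the violating segments to zero. For large $n_0$, this shows that the Gaussian vector has expected distance at most $\lambda^{-9}\sqrt{M_1}$ from $\mathcal C(z_a^0)$.

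For fixed $\xi_a$, the vector $F_a^\top\xi_a$ is uniform on a sphere. Distance to a convex set containing zero is 1-Lipschitz and nondecreasing along rays. By (12), the same distance bound therefore holds for $F_a^\top\xi_a$ on average over $F_a$, up to $o(\sqrt N)$.

Apply Proposition 3 successively to $F_1,\dots,F_{L'}$. With probability tending to one, for all grid vectors $z^0$ and all $a$,
$$\mathbb E|F_a^\top\xi_a-w_a|\le\lambda^{-8}\sqrt{M_1}.$$
The expectation is now only over the encoder's random choices.

By property 2, the correction $w_a'$ exists whenever this distance is at most $\lambda^{-4}\sqrt{M_1}$. By Markov's inequality, the probability of any failure in step 2 is at most $L'\lambda^{-4}\le2/\lambda$.

The same argument applies to $O$. A standard Gaussian vector has expected distance $O(\sqrt J)=O(\sqrt{N/n})$ from $(\sqrt nB^n)^J$. For large $n_0$, it follows that, for every $z^0$,
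$$|O\zeta-y|\le4^{-R}\sqrt N\tag{13}$$
with probability at least $3/4$. So, for every input, an attempt has no failure and satisfies (13) with probability at least $1/2$.

**The block code applies.** Each $u_a$ differs from $z_a^0+w_a$ by at most $2\lambda^{-2}$ in every coordinate. By (11), $\|u_a\|_\infty\le\lambda^2$. For every $k$, the definition of $\mathcal C$ and (11) give
$$\sum_a|(z_a^0+w_a)^{(k)}|^2\le(1+O(1/\lambda))n+L'(\lambda-1+\lambda^{-1})n_0=(\lambda+O(1/\lambda))n.$$
Passing to $u_a$ changes this sum by $O(n/\lambda)$. Both hypotheses of Lemma 2 therefore hold in every block.

**The error.** In the absence of a failure,
$$F_{a,i}\hat z_a=F_{a,i}z_a^0+\mathbf 1_{i\ge1}F_{a-1,i-1}e_{a-1}-\delta F_{a,i}e_a .$$
Set $a=b+i$, multiply by $\delta^i$, and sum over $i$. The error terms telescope, leaving
$$\mathcal L(\hat z)=\mathcal L(z^0)-\delta^\lambda\zeta .$$
Combining this with (3), (11), (13) and Lemma 2 gives
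$$\frac{|x-\hat x|}{\sqrt N}\le C\sqrt\lambda\,4^{-R}+2^{-R}e^{O(\lambda^{-1/2})}\le\big(1+CR^{-1/24}\big)2^{-R}.$$

**Time and general dimensions.** An attempt solves $O_R(1)$ convex programs of size $O_R(N)$, and $O_R(N)$ problems of size depending only on $R$. It suffices to solve the convex programs to a per-coordinate accuracy depending only on $R$, since their residuals enter the estimates additively. The expected number of attempts is at most two.

For general $N$, pad the input to the next multiple of $n$ and discard the extra rows of the matrix. The spare rate $\lambda^{-1}$ pays for this when $N$ is large. ∎
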